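# Fundamental Limits of Stable Blind Deconvolution: Exact Rate Regions for Subspace and Sparse Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind deconvolution can be solved only under prior constraints on the two unknown signals. Counting degrees of freedom tells us when the solution is unique. This paper determines when it also survives noise, and the answer is different. Let the signals have lengths $m\ge n$ and lie in subspaces of dimensions $k$ and $l$. We show that blind linear deconvolution has a sharp threshold at
$$\frac{2k}{m+n}+\frac ln=1 .$$
Below it, random subspaces make the inverse map Lipschitz on all signal pairs, with a constant independent of the dimensions. Above it, *every* pair of subspaces amplifies noise exponentially in $n$, although random subspaces remain identifiable up to the line $2(k+l)=m+n$. For signals that are $k$-sparse and $l$-sparse in the best possible dictionaries, the stable region is $2k/m+l/n<1$, $k/m+2l/n<1$. For an unconstrained channel and $m\ge12\max(k,n)$, the best noise amplification of a linear code is $\exp(\Theta(kn/m))$ up to constant factors, and an explicit code attains this order.

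## I. Introduction

A receiver that observes a coded message through an unknown multipath channel must recover two vectors from their linear convolution. Choudhary and Mitra [1] traced the ill-posedness of this problem to the *ambiguity kernel*, the set of matrices of rank at most two annihilated by the lifted convolution map. In [2] they showed that sparsity in the canonical basis does not avoid the kernel. They concluded that coding is necessary, and proposed the design of codes that guarantee identifiability as the next task.

Observations always contain noise, so a useful code must stay at a distance from the kernel. We determine the rates at which this is possible, for subspace priors and for sparse priors.

### A. Numerical Examples and Intuition

Identify vectors with polynomials, so that convolution is multiplication. For $x=(1+t)^j$ and $y=(1-t)^j$,
$$\frac{\|xy\|}{\|x\|\,\|y\|}=\binom{2j}{j}^{-1/2},$$
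which is below $3\cdot10^{-6}$ at $j=20$. The two signals occupy almost disjoint frequency bands, and the output fades. A similar example appears in [10].

A subspace of dimension $l$ in $\mathbb R^n$ always contains signals that almost vanish on a fraction close to $l/n$ of the spectrum. Fading is therefore unavoidable when $k/m+l/n>1$. A second obstruction appears earlier. Take two channels $y,y'$ with a common spectral null of relative width $l/n$. The outputs $xy-x'y'$ then have only about $(m+n)(1-l/n)$ effective dimensions, while the pair $(x,x')$ has $2k$. If the second number is larger, two different inputs have almost the same output.

For example, let $m=3n$, $k=1.25n$ and $l=0.5n$. Then $2(k+l)=3.5n<m+n$, and random subspaces are identifiable. They are also free of fading, since $k/m+l/n=11/12$. But $2k=2.5n$ exceeds $(m+n)(1-l/n)=2n$, so every code with these dimensions is exponentially unstable.

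The main work in this paper is to prove that there is no further obstruction.

### B. Related Work

For circular convolution of length $N$ with generic subspaces, Li, Lee and Bresler [4] proved that all pairs are identifiable when $N>2(k+l)$. They also proved a stability bound of Hölder type, with exponent $1-2(k+l)/N$ and dimension dependent constants. Kech and Krahmer [5] found the exact complex threshold $N\ge2(k+l)-4$, with a stability constant that is positive but not quantified. Both papers have sparse counterparts.

For independent Gaussian rank one measurements, dimension free lower bounds hold once $N$ exceeds a large multiple of $k+l$ [7], [8]. Linear convolution lacks this independence, because a channel with $n$ taps is observed at $m+n-1$ frequencies.

Guarantees for algorithms, from Ahmed, Recht and Romberg [3] to recent work [11], typically assume spectral flatness of the unknown channel. So do the isometry estimates in [6]. We make no such assumption. Krahmer and Stöger [9] exhibit polynomial noise amplification for nuclear norm minimization. Our converses are exponential and hold for every decoder. Walk, Jung and Pfander [10] bound $\|xy\|$ from below for canonically sparse signals, which is a rank one problem.

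We borrow several tools. Lemma 4 is an elementary form of Slepian's concentration phenomenon [12]. The volume in Lemma 2, Part 1 was computed exactly by Chern and Vaaler [13], and we use the same passage to root coordinates. The concavity step in Lemma 1 is the Gaussian case of an entropy inequality of Kaimanovich and Vershik [14]. Lemma 5 is a volumetric argument of the kind used for Kashin's theorem [15]. The code in Theorem 3 uses guard intervals, as in [16], and a derivative analogue of the rank two measurements of Forbes and Shpilka [17].

### C. Contributions and Organization

1. We find the exact stable rate region for subspace codes (Theorem 1). For unequal signal lengths it is strictly smaller than the identifiable region.
2. We find the exact stable rate region for sparse codes (Theorem 2). Here the gap persists for equal lengths: at equal sparsity fractions, stability ends at $1/3$, while identifiability continues to $1/2$.
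3. For an unconstrained channel, we give a non-randomized code whose trade-off between length and stability has the optimal order (Theorem 3).

Section II defines the stability margin. Section III estimates the probability of approaching the ambiguity kernel. Section IV states the main results and Section V concludes. The longer proofs are in Appendices A–G.

### D. Notational Conventions

A vector $x\in\mathbb R^m$ is identified with $x(t)=\sum_{j<m}x_jt^j$. Primes never denote derivatives. The measure $\mu$ is normalized arc length on the unit circle. Thus the Euclidean norm $\|x\|$ is the norm in $L^2(\mu)$, and we put $\|x\|_{L^1}=\int|x|\,d\mu$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

Write $\langle\zeta\rangle=\max(1,|\zeta|)$. The Mahler measure of $x=a\prod_i(t-\zeta_i)$ is
$$M(x)=\exp\int\log|x|\,d\mu=|a|\prod_i\langle\zeta_i\rangle .$$
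It is multiplicative and satisfies the classical inequalities
$$2^{-\deg x}\|x\|\le M(x)\le\|x\|_{L^1}\le\|x\|.\tag{1}$$

A *Gaussian* vector or matrix with $r$ rows has independent $\mathcal N(0,1/r)$ entries. Positive constants $c,C,n_0$ may change from line to line. They depend only on the parameters $\eta,K,\theta,\tau$ present in the statement. Symbols introduced in a proof are local to it.

## II. System Model

### A. The Noisy Blind Deconvolution Problem

Throughout, $m\ge n\ge2$ and $N=m+n-1$. We observe a noisy version of $xy\in\mathbb R^N$, where $x$ and $y$ lie in known cones $\mathcal X\subseteq\mathbb R^m$ and $\mathcal Y\subseteq\mathbb R^n$. We consider two models.

- *Subspace codes:* $\mathcal X$ and $\mathcal Y$ are subspaces of dimensions $k$ and $l$.
- *Sparse codes:* $\mathcal X=\{Au: u\text{ is }k\text{-sparse}\}$ and $\mathcal Y=\{Bv: v\text{ is }l\text{-sparse}\}$. The dictionaries $A\in\mathbb R^{m\times p}$ and $B\in\mathbb R^{n\times q}$ have full row rank.

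### B. Lifting

Recovering a nonzero pair up to scaling means recovering $xy^T$. As in [1], let $\mathscr S$ be the linear map with $\mathscr S(xy^T)=xy$.

**Definition 1 (Stability margin).**
$$\gamma(\mathcal X,\mathcal Y)=\inf\left\{\frac{\|\mathscr S(Q)\|}{\|Q\|_F}\ :\ Q=xy^T-x'y'^T\ne0,\ \ x,x'\in\mathcal X,\ \ y,y'\in\mathcal Y\right\}.$$

If $\gamma>0$, every pair of nonzero signals is identifiable in the sense of [1]. Suppose that the noise has norm at most $\nu$. Any pair consistent with the observation then determines $xy^T$ to within $2\nu/\gamma$. No decoder can guarantee an error below $\nu/\gamma$, because the observation may be the midpoint of two outputs at distance $2\nu$. Thus $1/\gamma$ is the optimal worst case noise amplification, up to a factor of two.

## III. Measuring the Approximate Rank Two Null Space

For $y,y'\in\mathbb R^n$, let $T_j$ be the matrix of the map
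$$\mathbb R^j\times\mathbb R^j\to\mathbb R^{j+n-1},\qquad (x,x')\mapsto xy+x'y' .$$
The Sylvester matrix $T_{n-1}$ is square, and its determinant is the resultant $\operatorname{Res}(y,y')$ up to sign. Define
$$G_\varepsilon(y,y')=\exp\int\log\sqrt{|y|^2+|y'|^2+\varepsilon^2}\;d\mu .$$
The first lemma controls the degeneracy of $T_m$ by two quantities. The resultant detects nearly common roots, and $G_\varepsilon$ detects common spectral nulls.

**Lemma 1.** For all $y,y'\in\mathbb R^n$ and $\varepsilon>0$,
$$\det(T_mT_m^T+\varepsilon^2I)^{1/2}\ \ge\ |\operatorname{Res}(y,y')|\;G_\varepsilon(y,y')^{m-n+1}.$$

*Proof:* Appendix A.

On average, the resultant costs only a constant factor per tap.

**Lemma 2.**

1. The set $\{y\in\mathbb R^n:M(y)\le1\}$ has volume at most $(C/\sqrt n)^n$.
2. If $y,y'\in\mathbb R^n$ are independent Gaussian vectors and $0<\theta<1$, then $\mathbb E|\operatorname{Res}(y,y')|^{-\theta}\le C^n$.

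*Proof:* Appendix B.

Together, these lemmas bound the probability that a random rank two matrix is almost annihilated by $\mathscr S$.

**Lemma 3.** Let $x,x'\in\mathbb R^m$ and $y,y'\in\mathbb R^n$ be independent Gaussian vectors. For $\sigma,\varepsilon,g>0$ and $0<\theta<1$,
$$\mathbb P\Big(\|xy+\sigma x'y'\|_{L^1}\le\varepsilon,\ \ G_\varepsilon(y,\sigma y')\ge g\Big)\le C^m\left(\frac{\varepsilon^N}{\sigma^{n-1}g^{m-n+1}}\right)^{\theta}.$$

*Proof:* Condition on $y,y'$ with $G_\varepsilon(y,\sigma y')\ge g$, and form $T_m$ from $(y,\sigma y')$. Let $z=xy+\sigma x'y'$, and let $w\sim\mathcal N(0,I_N/m)$ be independent of $z$. Since $\mathbb E\|w\|^2<2$, we have $\|w\|_{L^1}\le2$ with probability at least $1/2$. Hence
$$\mathbb P(\|z\|_{L^1}\le\varepsilon)\le2\,\mathbb P(\|z+\varepsilon w\|_{L^1}\le3\varepsilon).$$
The density of $z+\varepsilon w$ is at most $m^{N/2}\det(T_mT_m^T+\varepsilon^2I)^{-1/2}$. By (1) and Lemma 2, the $L^1$ ball of radius $3\varepsilon$ has volume at most $(C\varepsilon/\sqrt N)^N$. Lemma 1 now bounds the conditional probability by
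$$X=\frac{C^m\varepsilon^N}{\sigma^{n-1}|\operatorname{Res}(y,y')|\,g^{m-n+1}} .$$
Use $\min(1,X)\le X^\theta$ and average over $y,y'$ with Lemma 2. ∎

It remains to control spectral nulls. The next two lemmas show that $j$ degrees of freedom in $\mathbb R^n$ always allow a null of width about $j/n$, and that a random code allows no wider one.

**Lemma 4.** Let $0<\tau<1$ and $L\ge n_0$. Let $E$ be an arc of measure $\alpha$ centered at $1$ or at $-1$. There is a subspace $\mathcal H\subseteq\mathbb R^L$ of codimension at most $(\alpha+\tau)L$ such that $\sup_E|f|\le e^{-cL}\|f\|$ for all $f\in\mathcal H$.

*Proof:* Appendix C.

For $K\ge1$ put $C_0=3+\sqrt K$. By the standard bound on the largest singular value [18], a Gaussian $n\times q$ matrix $B$ with $q\le Kn$ satisfies
$$\mathbb P(\|B\|>C_0)\le e^{-2n}.\tag{2}$$

**Lemma 5.** Let $0<\tau<1$ and $K\ge1$. There is $\kappa=\kappa(\tau,K)\in(0,1)$ with the following property. Let $B$ be a Gaussian $n\times q$ matrix with $n\ge n_0$ and $q\le Kn$, and let $1\le j\le n$. Outside an event of probability $e^{-n}$, either $\|B\|>C_0$ or
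$$\mu\{t:|(Bv)(t)|\le\kappa\}\le\frac jn+\tau\quad\text{for every $j$-sparse unit vector }v.\tag{3}$$

*Proof:* Appendix D.

## IV. Stability Results

### A. Subspace Codes

**Theorem 1.** Let $0<\eta<1$, $m\ge n\ge n_0$, $2\le k\le m$ and $2\le l\le n$. Put
$$\Lambda=\frac{2k}{m+n}+\frac ln .$$

1. If $\Lambda\ge1+\eta$, then $\gamma(\mathcal X,\mathcal Y)\le e^{-cn}$ for all subspaces of dimensions $k$ and $l$.
2. If $\Lambda\le1-\eta$, then independent uniformly random subspaces satisfy $\gamma(\mathcal X,\mathcal Y)\ge c$ with probability at least $1-5e^{-n}$.
3. If $2(k+l)\le(1-\eta)(m+n)$, then they satisfy $\gamma(\mathcal X,\mathcal Y)\ge e^{-Cn}$ with probability at least $1-5e^{-n}$.

*Proof:* Appendix E.

The constants depend only on $\eta$. In particular, they are uniform in the ratio $m/n$. Between the lines $\Lambda=1$ and $2(k+l)=m+n$, the best code is identifiable and has margin $e^{-\Theta(n)}$. The second line is asymptotically the complex injectivity threshold of [5]. For a long block, $m\gg n$, identifiability permits message rates $k/m$ up to $1/2$ for any channel dimension. Stability permits only $\frac12(1-l/n)$.

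**Remark 1.** If $k/m+l/n\le1-\eta$, apply Lemma 5 to both random subspaces with $\tau=\eta/4$. With high probability, any two unit signals are simultaneously bounded below on a set of measure $\eta/2$, so $\|xy\|\ge c\|x\|\|y\|$. In this range the instability in Part 1 is a rank two phenomenon and cannot be explained by fading.

### B. Sparse Codes

**Theorem 2.** Let $0<\eta<1$, $K\ge1$, $m\ge n\ge n_0$, $1\le k\le m/2$ and $1\le l\le n/2$. Put
$$\Lambda_{\rm sp}=\max\Big(\frac{2k}m+\frac ln,\ \frac km+\frac{2l}n\Big).$$

1. If $\Lambda_{\rm sp}\ge1+\eta$, then $\gamma(\mathcal X,\mathcal Y)\le e^{-cn}$ for all dictionaries.
2. If $\Lambda_{\rm sp}\le1-\eta$, then independent Gaussian dictionaries with $m\le p\le Km$ and $n\le q\le Kn$ satisfy $\gamma(\mathcal X,\mathcal Y)\ge c$ with probability at least $1-5e^{-n}$.
3. If $\max(2k/m,2l/n)\le1-\eta$, then they satisfy $\gamma(\mathcal X,\mathcal Y)\ge e^{-Cn}$ with probability at least $1-5e^{-n}$.

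*Proof:* Appendix F.

Thus a change of dictionaries repairs the failure of sparsity found in [2], and it does so stably up to the threshold $\Lambda_{\rm sp}=1$ and no further. For injectivity, unknown supports cost only two extra observations [5]. For stability they cost a constant fraction of the rate. When $m=n$ and $k=l$, the threshold drops from $n/2$ to $n/3$.

### C. Unconstrained Channels

In communications, the designer often controls only $\mathcal X$. When $l=n$, Theorem 1 shows that no positive rate is stable. The next result gives the trade-off at low rates.

**Theorem 3.** There are absolute constants $c,C>0$ such that the following hold.

1. Every subspace $\mathcal X\subseteq\mathbb R^m$ of dimension $k\ge1$ satisfies $\gamma(\mathcal X,\mathbb R^n)\le Ce^{-ckn/m}$.
2. If $m\ge12\max(k,n)$, the code (4) below satisfies $\gamma(\mathcal X,\mathbb R^n)\ge ce^{-Ckn/m}$.

*Proof:* Appendix G.

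To define the code, put $L=\lceil12kn/m\rceil$, $R=\lceil n/L\rceil$ and $J=\lceil k/L\rceil$. Split the message into blocks $f_0,\dots,f_{J-1}\in\mathbb R^L$, padding the last one with zeros. With $D=\frac tL\frac{d}{dt}$, transmit
$$x(t)=\sum_{i=0}^{J-1}t^{6ni}\Big(f_i(t^R)+t^{3n}(Df_i)(t^R)\Big).\tag{4}$$

A margin bounded away from zero therefore requires a length of order $kn$, and this order suffices. It is the number of entries of the lifted unknown. In the worst case over channels, the rank one structure saves only a constant factor.

## V. Conclusions

Stable blind linear deconvolution has its own rate regions, which differ from those given by counting degrees of freedom. We determined them for subspace and sparse codes. Their boundaries are set by spectral nulls, and nearly common roots affect only the constants. The results concern the worst case over signals and impose no limit on the complexity of the decoder. We do not determine the behavior on the boundaries. It also remains open to reach the regions of Theorems 1 and 2 with explicit codes and efficient decoders.

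## Appendix A: Proof of Lemma 1

Write $F_j=\det(T_jT_j^T+\varepsilon^2I)$ and $G=G_\varepsilon(y,y')$. We show that $F_{j+1}/F_j$ is non-increasing and that its limit is at least $G^2$.

Fix $j\ge2$ and work in $\mathbb R^{j+n}$. For $0\le i\le j$ let $P_i=(t^iy)(t^iy)^T+(t^iy')(t^iy')^T$, and put $H=\varepsilon^2I+P_1+\dots+P_{j-1}$. By shift invariance,
$$\det H=\varepsilon^4F_{j-1},\qquad \det(H+P_0)=\det(H+P_j)=\varepsilon^2F_j,\qquad\det(H+P_0+P_j)=F_{j+1}.$$
The quantity
$$\frac{\det(H+P_0)}{\det H}=\det\big(I+P_0^{1/2}H^{-1}P_0^{1/2}\big)$$
does not increase when $H$ is replaced by $H+P_j$. Hence $F_{j+1}/F_j\le F_j/F_{j-1}$.

Now let $j\ge n$ and $f=|y|^2+|y'|^2+\varepsilon^2$. Consider the principal submatrix of $T_jT_j^T+\varepsilon^2I$ with indices $n-1,\dots,j-1$, counted from zero. It is the Gram matrix of $1,t,\dots,t^{j-n}$ in $L^2(f\,d\mu)$. By Gram–Schmidt, its determinant is a product of $j-n+1$ integrals $\int|P|^2f\,d\mu$ with $P$ monic. By Jensen's inequality, each is at least $M(P)^2G^2\ge G^2$; this is Szegő's classical bound.

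The Schur complement of this submatrix has size $2n-2$ and dominates $\varepsilon^2I$. Thus $F_j\ge\varepsilon^{4n-4}G^{2(j-n+1)}$, and
$$\lim_j F_{j+1}/F_j=\lim_j F_j^{1/j}\ge G^2 .$$
Every ratio is therefore at least $G^2$, and $F_m\ge F_{n-1}G^{2(m-n+1)}$. Finally, $F_{n-1}\ge\operatorname{Res}(y,y')^2$. ∎

## Appendix B: Proof of Lemma 2

Let $d=n-1$. Outside a null set, $y=a\prod_{i=1}^d(t-\zeta_i)$ with $a\neq0$ and distinct roots. Put
$$\Delta=\prod_{i<j}(\zeta_i-\zeta_j),\qquad\delta=n^{-d/2}|\Delta|\prod_i\langle\zeta_i\rangle^{-(d-1)},\qquad s_i=1-\min(|\zeta_i|,|\zeta_i|^{-1}).$$

*Step 1: a weighted Hadamard bound.* We claim that for each $P>0$,
$$\delta^2\le C_P^{\,d}\prod_i(1+d\,s_i)^{-P}.\tag{5}$$
Let $w_j=\big((j+1)(d-j)/d^2\big)^P$ for $0\le j<d$. Then $w_j=w_{d-1-j}$ and $\prod_jw_j=(d!/d^d)^{2P}\ge e^{-2Pd}$. Apply Hadamard's inequality to the rows of $(\sqrt{w_j}\,\zeta_i^j)$, using the symmetry of the weights when $|\zeta_i|>1$. This gives
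$$\delta^2\le e^{2Pd}\prod_i\Big(\frac1n\sum_{j<d}w_j(1-s_i)^{2j}\Big).$$
With $u=(j+1)/d\le1$, each summand is at most $e^2u^Pe^{-2ds_iu}\le C_P(1+d\,s_i)^{-P}$. This proves (5).

*Step 2: integration in root coordinates.* We claim that for $0\le\rho<1$ and measurable $F\ge0$,
$$\int_{\mathbb R^n}F(M(y))\,\delta^{-\rho}\,dy\le\Big(\frac{C_\rho}{\sqrt n}\Big)^n\int_0^\infty F(M)\,M^d\,dM.\tag{6}$$
Consider the polynomials with $r_1$ real roots and $r_2$ conjugate pairs. Parametrize them by $a$, the real roots, and the roots in the upper half plane. This map is $r_1!\,r_2!$ to one, and its Jacobian is $2^{r_2}|a|^d|\Delta|$. Substitute $M=|a|\prod_i\langle\zeta_i\rangle$. The left side of (6) becomes $\int_0^\infty F(M)M^d\,dM$ times
$$n^{d/2}\sum_{r_1+2r_2=d}\frac{2^{r_2+1}}{r_1!\,r_2!}\int\delta^{1-\rho}\prod_{i=1}^d\langle\zeta_i\rangle^{-2}\,d\zeta.\tag{7}$$

Apply (5) with $P=4/(1-\rho)$, after which the integral factorizes. The measures with density $\langle\zeta\rangle^{-2}$ on the line and $\langle\zeta\rangle^{-4}$ on the half plane are invariant under $\zeta\mapsto1/\bar\zeta$. So each real root and each conjugate pair contributes at most
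$$C\int_0^1(1+d\cdot s)^{-2}\,\mathrm ds\le C/n .$$
Since $r_1+r_2=d-r_2$, the expression (7) is at most
$$C_\rho^{\,n}n^{-d/2}\sum_{r_2}\frac{n^{r_2}}{r_2!}\le(eC_\rho)^nn^{-d/2}.$$
This proves (6). Taking $\rho=0$ and $F=\mathbf 1_{[0,1]}$ gives Part 1.

*Step 3: averaging over $y'$.* Fix $y$ and put $\xi_i=y'(\zeta_i)/\langle\zeta_i\rangle^d$. Then
$$|\operatorname{Res}(y,y')|=M(y)^d\prod_i|\xi_i| .$$
The covariance $\Sigma=\mathbb E\,\xi\xi^*$ has diagonal entries at most one. The maximal minors of the $d\times n$ matrix $(\zeta_i^j)$ are, up to sign, $\Delta$ times the elementary symmetric functions of the roots. By Cauchy–Binet and (1),
$$\det\Sigma=\delta^2\,\|y\|^2/M(y)^2\ge\delta^2 .$$
By the inequalities of Fischer and Hadamard, every principal minor of $\Sigma$ is then at least $\delta^2$.

Let $I$ index a set of roots closed under conjugation. Use the real coordinates $\xi_i$ for a real root and $(\sqrt2\operatorname{Re}\xi_i,\sqrt2\operatorname{Im}\xi_i)$ for a pair. They form a unitary image of $(\xi_i)_{i\in I}$, so their joint Gaussian density is at most $1/\delta$.

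Let $\rho=\sqrt\theta$. The function $|\xi|^{-\rho}$ is integrable on $[-1,1]$, and $|\xi|^{-2\rho}$ is integrable on the unit disc. Splitting according to the set $I=\{i:|\xi_i|\le1\}$ gives
$$\mathbb E\prod_i|\xi_i|^{-\rho}\le\sum_I\mathbb E\prod_{i\in I}|\xi_i|^{-\rho}\mathbf 1_{\{|\xi_i|\le1\}}\le C^n/\delta .$$
Since $\theta=\rho^2$, Jensen's inequality yields
$$\mathbb E_{y'}|\operatorname{Res}(y,y')|^{-\theta}\le C^nM(y)^{-\theta d}\delta^{-\rho}.$$

*Step 4: averaging over $y$.* By (1), the density of $y$ is at most $n^{n/2}e^{-nM(y)^2/2}$. Hence (6) gives
$$\mathbb E|\operatorname{Res}(y,y')|^{-\theta}\le C^n\int_0^\infty M^{(1-\theta)d}e^{-nM^2/2}\,dM .$$
The integrand is at most $e^{-M^2/2}$, which proves Part 2. ∎

## Appendix C: Proof of Lemma 4

If $\alpha+\tau\ge1$, take $\mathcal H=\{0\}$. Otherwise, after replacing $t$ by $-t$ if necessary, assume $E=\{e^{i\omega}:|\omega|\le\pi\alpha\}$.

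Let $r=\lfloor\tau L/4\rfloor$ and $L'=L+r$. Let $\mathcal H$ consist of the $f\in\mathbb R^L$ that vanish at all $L'$-th roots of unity $e^{i\omega}$ with $|\omega|\le\pi(\alpha+\tau/4)$. These points are closed under conjugation. The codimension is therefore at most their number, which is at most $(\alpha+\tau/4)L'+1\le(\alpha+\tau)L$.

The polynomial
$$\psi(t)=\Big(\frac{1+t}{2\cos(\pi\alpha/2)}\Big)^r$$
satisfies $|\psi|\ge1$ on $E$. At the remaining roots of unity it satisfies $|\psi|\le\cos^r(\pi\tau/8)$. As $f\psi$ has at most $L'$ coefficients, the discrete Parseval identity gives
$$\sup_E|f|\le\sqrt{L'}\,\|f\psi\|\le\sqrt{L'}\cos^r(\pi\tau/8)\,\|f\|\le e^{-cL}\|f\| .\qquad∎$$

## Appendix D: Proof of Lemma 5

For $\phi\in[0,2\pi/n)$, let $F_\phi$ be the unitary map
$$y\mapsto n^{-1/2}\big(y(e^{i(\phi+2\pi s/n)})\big)_{0\le s<n}.$$
We have $\|F_\phi-F_{\phi'}\|\le n|\phi-\phi'|$.

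Suppose that $\|B\|\le C_0$ and that (3) fails for $v$. Averaging over $\phi$ gives a value of $\phi$ and an index set $I$ with $|I|\ge j+\tau n$ and $\|(F_\phi Bv)_I\|\le\kappa$. Move $v$ to a $\kappa$-net of the $j$-sparse unit vectors, of size at most $2^q(3/\kappa)^j$. Move $\phi$ to a grid of spacing $\kappa/n$, of size at most $8/\kappa$. After these moves,
$$\|(F_\phi Bv)_I\|\le(1+2C_0)\kappa .$$

For fixed $(v,\phi,I)$, the vector $y=Bv$ is Gaussian and $\|(F_\phi y)_I\|^2=y^T(\operatorname{Re}\Pi)y$, where $\Pi$ is a Hermitian projection of rank $|I|$. Since $\operatorname{Re}\Pi=(\Pi+\bar\Pi)/2\succeq\Pi/2$, at least $|I|$ of its eigenvalues are at least $1/2$.

Put $r=\sqrt2(1+2C_0)\kappa$, and take $\kappa$ so small that $r\le1$. The probability for the fixed triple is at most
$$\mathbb P(\chi^2_{|I|}\le nr^2)\le e^{n/2}\,\mathbb E\,e^{-\chi^2_{|I|}/(2r^2)}\le e^{n/2}r^{\,j+\tau n}.$$
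The union bound over all triples gives $C^n\kappa^{\tau n-1}$, with $C$ independent of $\kappa$. This is at most $e^{-n}$ if $n\ge2/\tau$ and $\kappa$ is small enough. ∎

## Appendix E: Proof of Theorem 1

### A. Proof of Part 1

For orthonormal $y,y'\in\mathcal Y$ and any $x,x'\in\mathcal X$, the matrix $Q=xy^T+x'y'^T$ has $\|Q\|_F^2=\|x\|^2+\|x'\|^2$. When nonzero, it is admissible in Definition 1.

If $l/n\le\eta$, then $2k\ge m+n>N$. The map $(x,x')\mapsto xy+x'y'$ then has a nonzero kernel on $\mathcal X^2$, and $\gamma=0$.

Otherwise let $\tau=\eta/4$, and let $E$ be the arc centered at $1$ of measure $l/n-\eta/2$. Lemma 4 gives $\mathcal H_1\subseteq\mathbb R^n$ for $E$ and $\mathcal H_2\subseteq\mathbb R^N$ for the complementary arc. They satisfy
$$\dim(\mathcal Y\cap\mathcal H_1)\ge\frac{\eta n}4\ge2,\qquad\operatorname{codim}\mathcal H_2\le\Big(1-\frac ln+\frac{3\eta}4\Big)N<2k .$$
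Choose orthonormal $y,y'\in\mathcal Y\cap\mathcal H_1$. Then choose $x,x'\in\mathcal X$ with $\|x\|^2+\|x'\|^2=1$ and $z=xy+x'y'\in\mathcal H_2$. Integrating $|z|^2$ separately over the two arcs gives
$$\|z\|^2\le2e^{-2cn}+e^{-2cN}\|z\|^2 .$$
Hence $\gamma\le\|z\|\le2e^{-cn}$. Decreasing $c$ absorbs the factor two. ∎

### B. A Union Bound

This subsection is also used for Theorem 2. Let $A,B$ be independent Gaussian matrices of sizes $m\times p$ and $n\times q$. In the subspace model take $p=k$, $q=l$ and $K=1$; the column spaces are then uniformly random. Fix $\tau=\eta/6$ and $\theta=1-\tau$. Let $\varepsilon$ be the reciprocal of a positive integer, to be chosen later. No constant below depends on $\varepsilon$.

Each admissible $Q$ equals $AWB^T$, where $W=uv^T-u'v'^T$ with admissible coefficient vectors. Normalize $\|W\|=1$. If $\|A\|,\|B\|\le C_0$, then $\|Q\|_F\le\sqrt2C_0^2$. To prove $\gamma\ge c\varepsilon$, it therefore suffices to exclude $\|\mathscr S(Q)\|_{L^1}\le\varepsilon$.

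Write
$$W=ab^T+\sigma_0a'b'^T,$$
where $0\le\sigma_0\le1$ and the pairs $(a,a')$ and $(b,b')$ are orthonormal. Call $(a,a',b,b')$ a *frame*. Round $\sigma_0$ up to $\sigma\in\{\varepsilon,2\varepsilon,\dots,1\}$. Since $\|xy\|_{L^1}\le\|x\|\|y\|$, it suffices to exclude
$$\|(Aa)(Bb)+\sigma(Aa')(Bb')\|_{L^1}\le(1+C_0^2)\varepsilon.\tag{8}$$

Fix $\sigma$, a deterministic set $\mathcal F$ of frames, and an event $\mathcal E$ on which $\|A\|,\|B\|\le C_0$. Suppose that:

- the points $(a,\sigma a',b,\sigma b')$ arising from $\mathcal F$ can be covered by $\mathcal C$ sets of diameter $C\varepsilon$;
- on $\mathcal E$, every frame of $\mathcal F$ has $G_\varepsilon(Bb,\sigma Bb')\ge g_0h^\beta$, for fixed $0<g_0\le1$, $\varepsilon^2\le h\le1$ and $0\le\beta\le1$.

We claim that
$$\mathbb P\big(\mathcal E\text{ holds and some frame of }\mathcal F\text{ satisfies (8)}\big)\le C^m\varepsilon^{-3-2\tau m}g_0^{-m}\,\mathcal C\,Y,\tag{9}$$
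where
$$Y=\varepsilon^{m+n}\sigma^{-n}h^{-\beta(m-n)} .$$

To see this, choose one frame of $\mathcal F$ from each covering set that contains one. On $\mathcal E$, if (8) holds for a frame, it holds for its representative with right side $C\varepsilon$, where $C\ge1$. For a fixed frame, $Aa,Aa',Bb,Bb'$ are independent Gaussian vectors. Since $G_{C\varepsilon}\ge G_\varepsilon$, Lemma 3 bounds the probability for one representative by $C^m(\varepsilon^{-3}g_0^{-m}Y)^\theta$. Finally, $Y\ge\varepsilon^{2m}$ implies $Y^\theta\le\varepsilon^{-2\tau m}Y$. This proves (9).

In the subspace model, let $\mathcal F$ be the set of all frames. Cover $a,b$ to accuracy $\varepsilon$ and $a',b'$ to accuracy $\varepsilon/\sigma$. For $r\le1$, the unit ball of $\mathbb R^j$ is covered by $(3/r)^j$ balls of radius $r$. Hence
$$\mathcal C\le C^m(\sigma/\varepsilon^2)^{k+l}.\tag{10}$$

### C. Proof of Part 2

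Let $\mathcal E$ be the event that $\|A\|,\|B\|\le C_0$ and that (3) holds with $j=l$. Put $\beta=l/n$. On $\mathcal E$, the square root in the definition of $G_\varepsilon(Bb,\sigma Bb')$ is at least $\kappa$ outside a set of measure $\beta+\tau$. It is at least $\varepsilon$ everywhere. We may thus take $g_0=\kappa\varepsilon^\tau$ and $h=\varepsilon$.

The product $(\sigma/\varepsilon^2)^{k+l}Y$ is monotone in $\sigma$, so it is largest at an endpoint of $[\varepsilon,1]$. At the endpoints it is a power of $\varepsilon$, with exponent
$$\begin{aligned}\sigma=1:&\quad m+n-\beta(m-n)-2k-2l=(m+n)(1-\Lambda),\\ \sigma=\varepsilon:&\quad m-\beta(m-n)-k-l=m\Big(1-\frac km-\frac ln\Big).\end{aligned}$$
Both exponents are at least $\eta m$, since $k/m\le2k/(m+n)$.

Summing (9) over the $1/\varepsilon$ values of $\sigma$ gives at most $C^m\varepsilon^{\eta m/2-4}$. For $m\ge16/\eta$ and a small constant $\varepsilon$, this is at most $e^{-m}$. By (2) and Lemma 5, $\mathbb P(\mathcal E^c)\le3e^{-n}$. ∎

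### D. Proof of Part 3

The distance of a column of $B$ from the span of the others is at most $r$ with probability at most $r\sqrt n$. The least singular value of $B$ is at least the smallest such distance divided by $\sqrt l$. It is therefore at least $e^{-2n}$, except with probability $n^2e^{-2n}\le e^{-n}$.

Let $\mathcal E$ be this event together with $\|A\|,\|B\|\le C_0$. On $\mathcal E$, (1) gives $G_\varepsilon(Bb,\sigma Bb')\ge M(Bb)\ge e^{-3n}$. Apply (9) and (10) with $\beta=0$, $h=1$ and $g_0=e^{-3n}$. The endpoint exponents are now $m+n-2k-2l$ and $m-k-l$, and both are at least $\eta m$.

The sum over $\sigma$ is at most $C^me^{3nm}\varepsilon^{\eta m/2-4}$. This is at most $e^{-m}$ when $1/\varepsilon=\lceil e^{C'n}\rceil$ with $C'$ large enough. ∎

## Appendix F: Proof of Theorem 2

### A. Proof of Part 1

For $(k',l')=(2k,l)$ or $(k,2l)$ we have $k'/m+l'/n\ge1+\eta$, and hence $l'/n\ge\eta$. Let $\mathcal U$ and $\mathcal V$ be spanned by $k'$ independent columns of $A$ and $l'$ independent columns of $B$.

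Apply Lemma 4 with $\tau=\eta/4$, in $\mathbb R^n$ to the arc $E$ of measure $l'/n-\eta/2$ centered at $1$, and in $\mathbb R^m$ to its complement. The two codimensions are less than $l'$ and $k'$ respectively. So there are unit vectors $y\in\mathcal V$ and $x\in\mathcal U$ with $|y|\le e^{-cn}$ on $E$ and $|x|\le e^{-cm}$ off $E$. Thus $\|xy\|\le2e^{-cn}$.

One of $x,y$ is admissible and the other is a difference of two admissible signals. Hence $xy^T$ is admissible in Definition 1. ∎

### B. Covering the Sparse Differences

We keep the notation of Appendix E-B. Write $W=\lambda uv^T-\lambda'u'v'^T$ with sparse unit vectors. Replacing $W$ by $-W$ if necessary, assume $\lambda\ge\lambda'\ge0$.

Complete $u$ to an orthonormal basis $(u,u_\perp)$ of a plane that contains $u'$ and is spanned by $u$ and another $k$-sparse vector. Define $(v,v_\perp)$ in the same way. Take the singular value decomposition of $W$ within these two planes.

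Let $r_1=|\langle u',u_\perp\rangle|$ and $r_2=|\langle v',v_\perp\rangle|$. The determinant of $W$ in these bases gives $\sigma_0=\lambda\lambda'r_1r_2$. Since $a=Wb$ and $b=W^Ta$,
$$|\langle u,a'\rangle|=|\langle u_\perp,a\rangle|\le\|W^Tu_\perp\|=\lambda'r_1,\qquad|\langle v,b'\rangle|=|\langle v_\perp,b\rangle|\le\lambda'r_2 .$$
Therefore $|\langle u,a'\rangle|\,|\langle v,b'\rangle|\le\sigma$.

Round $\max(|\langle u,a'\rangle|,\sigma)$ up to a multiple $s_1$ of $\varepsilon$, and put $s_2=\sigma/s_1$. The rounding at most doubles this number. Hence
$$\sigma\le s_1,s_2\le1,\qquad s_1s_2=\sigma,\qquad|\langle u,a'\rangle|\le2s_1,\qquad|\langle v,b'\rangle|\le2s_2.\tag{11}$$
Let $\mathcal F(\sigma,s_1)$ be the set of frames obtained in this way with given $\sigma$ and $s_1$. There are at most $\varepsilon^{-2}$ such classes. We claim that each has a cover as in Appendix E-B with
$$\mathcal C\le C^m\varepsilon^{-8}(s_1/\varepsilon^2)^k(s_2/\varepsilon^2)^l.\tag{12}$$

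Fix the supports $S$ of $u$ and $S'$ of the other spanning vector, in at most $4^p$ ways. Outside $S'$, all vectors of the plane are multiples of one vector $e$. It is supported on $S\setminus S'$ and has norm $1$ or $0$. So there are scalars $\lambda_i\in[-1,1]$, with $|\lambda_2|\le2s_1$, such that
$$\begin{aligned}a&=\lambda_1u+\lambda_2u_\perp,& a'&=\pm(\lambda_1u_\perp-\lambda_2u),\\ u&=u_{S\cap S'}+\lambda_3e,& u_\perp&=(u_\perp)_{S'}+\lambda_4e .\end{aligned}$$

Specify $e$, $u_{S\cap S'}$ and the four scalars to accuracy $\varepsilon$. Together they have at most $k+4$ coordinates. Specify $(u_\perp)_{S'}$, which has at most $k$ coordinates, to accuracy $\varepsilon/s_1$. Since $|\lambda_2|\le2s_1$ and $\sigma\le s_1$, these data and the sign determine $(a,\sigma a')$ to accuracy $C\varepsilon$. The number of choices is at most $2\cdot4^p(3/\varepsilon)^{k+4}(3s_1/\varepsilon)^k$. The same count for $(b,\sigma b')$ proves (12).

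### C. Proof of Part 2

Let $\mathcal E$ be the event that $\|A\|,\|B\|\le C_0$ and that (3) holds for both $j=l$ and $j=2l$. Put $\beta=l/n$. For a frame in $\mathcal F(\sigma,s_1)$, consider on the unit circle the function
$$H=\big(|Bb|^2+\sigma^2|Bb'|^2+\varepsilon^2\big)^{1/2}\ge\varepsilon .$$

The vector $b$ is $2l$-sparse. So on $\mathcal E$ we have $H\ge\kappa$ outside a set $E_2$ of measure at most $2\beta+\tau$. By (11), we also have the pointwise bound
$$|Bv|\le|Bb|+2s_2|Bb'|\le3H/s_1 .$$
The vector $v$ is $l$-sparse, so $H\ge\kappa s_1/3$ outside a set $E_1$ of measure at most $\beta+\tau$. Combining the three lower bounds on $H$,
$$\log H\ge\log(\kappa/3)+\mathbf 1_{E_2}\log s_1+\mathbf 1_{E_1}\log(\varepsilon/s_1).$$
Integration gives $G_\varepsilon(Bb,\sigma Bb')\ge(\kappa/3)\varepsilon^\tau(\varepsilon s_1)^\beta$. We apply (9) with $g_0=\kappa\varepsilon^\tau/3$ and $h=\varepsilon s_1$.

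The logarithm of $(s_1/\varepsilon^2)^k(s_2/\varepsilon^2)^lY$ is affine in $(\log s_1,\log s_2)$. The constraints $s_1,s_2\le1$ and $s_1s_2\ge\varepsilon$ define a triangle in these variables, so the maximum is attained at a vertex. At the vertices, the exponent of $\varepsilon$ is
$$\begin{aligned}(s_1,s_2)=(1,1):&\quad(m+n)(1-\beta)-2k,\\(s_1,s_2)=(1,\varepsilon):&\quad m(1-\beta)-2k,\\(s_1,s_2)=(\varepsilon,1):&\quad m(1-2\beta)-k .\end{aligned}$$
Each is at least $m(1-\Lambda_{\rm sp})\ge\eta m$.

Summing (9) over the classes gives at most $C^m\varepsilon^{\eta m/2-13}$. For large $m$ and a small constant $\varepsilon$, this is at most $e^{-m}$. Finally, $\mathbb P(\mathcal E^c)\le4e^{-n}$. ∎

### D. Proof of Part 3

Let $\mathcal E$ be the event that $\|A\|,\|B\|\le C_0$, and that (3) holds for $A$ with $j=2k$ and for $B$ with $j=2l$. Again $\mathbb P(\mathcal E^c)\le4e^{-n}$.

On $\mathcal E$, take a frame from any class and put $x=Aa$, $y=Bb$. Then $|x|>\kappa$ on a set $E$ of measure at least $\eta/2$, and likewise $\|y\|\ge\kappa\sqrt{\eta/2}$. By (1), $M(y)\ge e^{-Cn}$. Also $\int\log^+|y|\,d\mu\le C_0$, so $\int_E\log|y|\,d\mu\ge-Cn$. Jensen's inequality on $E$ now gives
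$$\|xy\|_{L^1}\ge\kappa\int_E|y|\,d\mu\ge e^{-C_1n}.$$
Since $\varepsilon\le\sigma$, this rules out (8) for $\sigma\le e^{-C_2n}$, if $C_2$ is large enough.

For the remaining classes, apply (9) and (12) with $\beta=0$, $h=1$ and $g_0=e^{-Cn}$. Use $\sigma^{-n}\le e^{C_2nm}$ and $m+n-2k-2l\ge\eta m$. The total is at most $e^{Cnm}\varepsilon^{\eta m/2-13}$. This is at most $e^{-m}$ when $1/\varepsilon=\lceil e^{C'n}\rceil$ with $C'$ large enough. ∎

## Appendix G: Proof of Theorem 3

### A. Proof of Part 1

Let $\mathcal X_{\mathbb C}$ be the complexification of $\mathcal X$. For $x\in\mathcal X_{\mathbb C}$ and $y\in\mathbb C^n$, the real and imaginary parts of $xy^T$ are admissible or zero. Hence
$$\|xy\|\ge\gamma\,\|x\|\|y\|.\tag{13}$$
Taking $y=1$ shows that $\gamma\le1$.

Put $b=\lceil4N/k\rceil\le5N/k$ and $j=\lfloor n/b\rfloor\ge kn/(10m)-1$. If $j=0$, the claim follows from $\gamma\le1$. Assume $j\ge1$, which forces $k\ge4$.

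Let $y$ be $(1+t+\dots+t^{b-1})^j$ divided by its norm. This polynomial has at most $jb\le n$ coefficients, so that norm is at least $b^j/\sqrt{jb}$. Let $\omega=e^{2\pi i/N}$, and represent residues $s$ modulo $N$ with $|s|\le N/2$. For $|s|>k/4$,
$$|y(\omega^s)|^2\le jb\Big(\frac N{2b|s|}\Big)^{2j}\le jb\,4^{-j}\Big(\frac k{4s}\Big)^2 .$$
Since $\sum_{|s|>k/4}\big(k/(4s)\big)^2\le k$, we obtain
$$\frac1N\sum_{|s|>k/4}|y(\omega^s)|^2\le5j\,4^{-j}.\tag{14}$$

Let $\Phi(s)$ be the sum of $|x(\omega^s)|^2$ over an orthonormal basis of $\mathcal X_{\mathbb C}$. Its mean over $s$ is $k$. For each residue $r$, consider the signals in $\mathcal X_{\mathbb C}$ that vanish at $\omega^{r+s}$ for all $|s|\le k/4$. They form a subspace of dimension at least $k/2-1\ge k/4$.

Apply (13) with the channel $y(\omega^{-r}t)$ to an orthonormal basis of this subspace, and sum the squares. By Parseval,
$$\frac k4\gamma^2\le\frac1N\sum_{|s|>k/4}\Phi(r+s)\,|y(\omega^s)|^2 .$$
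Averaging over $r$ and using (14) gives $\gamma^2\le20j\,4^{-j}$, which proves the claim. ∎

### B. Proof of Part 2

We first show that every $W\in\mathbb R^{L\times L}$ of rank at most two satisfies
$$\|W\|_F\le e^{CL}\big(\|\mathscr S(W)\|+\|\mathscr S(DW)\|\big).\tag{15}$$
Here $D=\operatorname{diag}(0,1,\dots,L-1)/L$, so $\|D\|\le1$.

The case $L=1$ is trivial. Otherwise write $W=fu^T+gv^T$ with $f,g$ orthonormal. Put $z=\mathscr S(W)$, $z_1=\mathscr S(DW)$ and $w=f\,Dg-g\,Df$. Then
$$wu=(Dg)z-gz_1,\qquad wv=fz_1-(Df)z .$$
By (1) and the multiplicativity of $M$,
$$\|w\|\|u\|\le8^L\|wu\|_{L^1}\le8^L(\|z\|+\|z_1\|),$$
and the same bound holds for $v$. So it suffices to prove $\|w\|\ge e^{-CL}$.

Write $g=a\prod_i(t-\zeta_i)$. For every $\rho\ge0$ we have $\int_1^2\log|r-\rho|\,dr\ge\log\langle\rho\rangle-C$. Hence there is $r\in[1,2]$ with
$$\min_{|t|=r}|g(t)|\ge|a|\prod_i\big|r-|\zeta_i|\big|\ge e^{-CL}M(g)\ge e^{-C'L}.$$
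The derivative of $f/g$ is $-Lw/(tg^2)$. Integrate it along the circle $|t|=r$. This shows that $|f-\lambda g|\le e^{CL}\|w\|$ on that circle, for some constant $\lambda$. By the maximum principle, the same bound holds on the unit circle. But $\|f-\lambda g\|\ge1$ by orthonormality. This proves (15).

Now consider the code (4). The hypothesis gives $L\le\min(k,n)$. Hence $6nJ\le12nk/L\le m$ and $R(L-1)<2n$. The codeword therefore fits in $\mathbb R^m$, and its $2J$ slots of length $3n$ remain disjoint after convolution with any $y\in\mathbb R^n$. The encoding matrix $A$ is injective and has $\|A\|\le\sqrt2$.

Write $y(t)=\sum_{r<R}t^ry_r(t^R)$ with $y_r\in\mathbb R^L$. The output consists of the coefficients of all the products $f_iy_r$ and $(Df_i)y_r$, in disjoint positions.

An admissible matrix has the form $AW$, with $W\in\mathbb R^{k\times n}$ of rank at most two. Pad $W$ with zeros, and group its rows by block and its columns by residue modulo $R$. This splits it into $L\times L$ blocks $W_{ir}$, each of rank at most two. By (15),
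$$\|\mathscr S(AW)\|^2=\sum_{i,r}\big(\|\mathscr S(W_{ir})\|^2+\|\mathscr S(DW_{ir})\|^2\big)\ge\tfrac12e^{-2CL}\|W\|_F^2\ge\tfrac14e^{-2CL}\|AW\|_F^2 .$$
Since $L\le1+12kn/m$, this proves Part 2. ∎
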